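# A Note on the Optimal Volume of Sparsely Convex Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small an $s$-sparsely convex confidence region for a $d$-dimensional Gaussian vector can be. For every nonsingular covariance matrix and every $s=o(\log d)$, some such region has at most $((1+o(1))/\sqrt s)^d$ times the volume of the best hyperrectangle. The constant $1/\sqrt s$ is optimal. For covariance matrices with bounded spectrum, we find the exact asymptotics of the minimal volume per coordinate when $s\log(2s)=o(\log d)$, and its order for all $s\le d$.

## 1. Introduction

Among confidence regions with equal coverage, the smallest is usually preferred (Jeyaratnam, 1985; Efron, 2006). When the dimension exceeds the sample size, the choice is limited to shapes for which a Gaussian approximation holds. Chernozhukov et al. (2017) established such an approximation for $s$-sparsely convex sets. Klaassen et al. (2023) used sets of this kind, built from overlapping windows of coordinates, in graphical models.

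The closest earlier work is Klaassen (2021). Its Theorem 1 states that products of $s$-dimensional $\ell_p$-balls, $p\ge2$, are exponentially smaller than the hypercube under two conditions: the eigenvalues of the covariance matrix are bounded away from zero and infinity, and $s$ is a sufficiently large constant. We know of no stronger volume result for this class. Giessing and Fan (2020) compare the volumes of full $\ell_p$-balls, which for finite $p$ constrain all coordinates jointly.

In this note we use different regions to remove both conditions, and we obtain the best possible exponential rate. We also prove matching lower bounds over the whole class. They show, together with the upper bounds, that these products of balls are always exponentially larger than the optimum.

## 2. Notation

Fix $\alpha\in(0,1/2)$ and let $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, with $\Sigma$ positive definite. Put
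$$[d]:=\{1,\dots,d\},\qquad L:=\sqrt{2\log d},\qquad \|u\|_\Sigma:=(u^T\Sigma u)^{1/2}.$$
We write $V$ for Lebesgue measure, $q_\alpha$ for the $(1-\alpha)$-quantile and $\|\cdot\|_F$ for the Frobenius norm. The subvector and principal submatrix indexed by $J$ are $x_J$ and $\Sigma_J$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The Euclidean unit ball in $\mathbb R^k$ has volume $\omega_k\le(2\pi e/k)^{k/2}$. Limits refer to $d\to\infty$.

We use the following known facts, in which $C_0$ is an absolute constant. For (G1) see Boucheron et al. (2013). For (G2) and (G3) see also Ledoux and Talagrand (1991, Chapter 3).

**(G1) Concentration.** If $G$ is standard normal and $f$ is $\ell$-Lipschitz, then $\operatorname{Var}f(G)\le\ell^2$ and $P(f(G)>\mathbb Ef(G)+t)\le e^{-t^2/(2\ell^2)}$. Hence mean and median differ by at most $\ell$, and $P(\chi_k>\sqrt k+t)\le e^{-t^2/2}$.

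**(G2) Sudakov–Fernique comparison with independent variables.** If $\xi_1,\dots,\xi_k$ are centered and jointly Gaussian with $\mathbb E(\xi_i-\xi_j)^2\ge2\sigma^2$ for $i\ne j$, then $\mathbb E\max_i\xi_i\ge\sigma(\sqrt{2\log k}-C_0)$.

**(G3) Dual Sudakov inequality.** Let $M\succeq0$ and $\theta>0$. A Euclidean ball of radius $K$ is a union of at most $\exp(C_0K^2/\theta)$ sets, within each of which $(y-y')^TM(y-y')\le\theta\operatorname{tr}M$.

**(G4) Shifts and dilations.** Let $Y$ be centered Gaussian and let $B$ be closed, convex and symmetric. Then $P(Y\in B+x)\le P(Y\in B)$ for all $x$ (Anderson, 1955). If $P(Y\in B)\ge P(\chi_1\le z)$, then $P(Y\in tB)\ge P(\chi_1\le tz)$ for $t\ge1$ (Latała and Oleszkiewicz, 1999).

## 3. Main Results

We begin with the class introduced by Chernozhukov et al. (2017).

**Definition 3.1.** The class $\mathcal A^{sp}(s)$ of *$s$-sparsely convex sets* consists of the finite intersections of convex subsets of $\mathbb R^d$, membership in each of which depends on at most $s$ coordinates.

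For fixed $s$, and under moment and nondegeneracy conditions, their Proposition 3.2 approximates normalized sums by $X$ uniformly over this class. We therefore work with $X$ and study
$$v_s(\Sigma):=\inf\{V(A)^{1/d}:\ A\in\mathcal A^{sp}(s),\ P(X\in A)\ge1-\alpha\}.$$
The class $\mathcal A^{sp}(1)$ consists of the hyperrectangles. In particular, the usual cube
$$A_\infty:=\{x:\|x\|_\infty\le c^{(\infty)}_\alpha\},\qquad c^{(\infty)}_\alpha:=q_\alpha(\|X\|_\infty),$$
satisfies $V(A_\infty)^{1/d}\ge v_1(\Sigma)$. Our main result needs no eigenvalue bounds.

**Theorem 1.** *For every $\epsilon>0$ there are $\kappa>0$ and $d_0$, depending only on $\epsilon$ and $\alpha$, such that*
$$v_s(\Sigma)\le\frac{1+\epsilon}{\sqrt s}\,v_1(\Sigma)$$
*for all $d\ge d_0$, all $1\le s\le\kappa\log d$ and all positive definite $\Sigma$.*

Thus $s=2$ already gives an exponential gain over every hyperrectangle. The proof joins close coordinates by the edges of a graph and then bounds random sums of differences along these edges.

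*Proof.* We may assume $s\ge2$ and $\epsilon\le1/100$. It suffices to prove the bound with $e^{3\epsilon}(1+4\sqrt\epsilon)$ in place of $1+\epsilon$. We choose $K$ large, then $\beta$ small, then $\kappa\le1$ small, all depending only on $\epsilon$. Put
$$r:=\lfloor s/2\rfloor,\qquad \eta:=\epsilon^2/4,\qquad D:=\lceil\beta^{-2}\rceil,\qquad\theta:=\frac{2C_0K^2}{\eta\log d}.$$
All estimates hold for large $d$, uniformly in $s$ and $\Sigma$.

*Step 1: Normalization.* Take any bounded hyperrectangle with coverage at least $1-\alpha$. By (G4) we may center it. Rescaling coordinates preserves $\mathcal A^{sp}(s)$ and volume ratios, so we may assume that it is $[-L,L]^d$.

Write $X_i=a_i^TG$ with $G$ standard normal. Since $P(|X_i|\le L)>1/2$, we have $\|a_i\|_2\le3L/2$. Then (G1) gives $\mathbb E\|X\|_\infty\le3L$. By (G2), a $\delta$-separated family of the $a_i$ has at most $\exp(18L^2/\delta^2+C_0^2)$ members. We apply this at two scales.

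First, let $\zeta:=(\log\log d)^{-1/3}$. The span of a maximal $\zeta L$-separated family has dimension at most $\sqrt{\log d}$. Let $w_i$ be the projection of $a_i$ onto this span and $z_i:=a_i-w_i$, so that $\|z_i\|_2\le\zeta L$. Then $X=W+Z$, where the vectors $W=(w_i^TG)_i$ and $Z=(z_i^TG)_i$ are independent. By (G4) the median of $\|Z\|_\infty$ is at most $L$, so
$$\mathbb E\|Z\|_\infty\le(1+\zeta)L.\tag{3.1}$$

Second, for $K$ large there are a set $\mathcal C\subset[d]$ with $|\mathcal C|\le d^{\epsilon/4}$ and a map $\nu:[d]\to\mathcal C$ with $\|a_i-a_{\nu(i)}\|_2\le K$.

The $w_i$ are covered by $(1+6L/\epsilon)^{\sqrt{\log d}}=d^{o(1)}$ sets of diameter $\epsilon$. Hence $[d]\setminus\mathcal C$ splits into at most $d^{\epsilon/3}$ *cells*, on each of which $\nu$ is constant and $\|w_i-w_j\|_2\le\epsilon$.

*Step 2: Groups.* We remove disjoint *groups* from $[d]\setminus\mathcal C$ as long as at least $\beta d$ indices remain. Some cell contains a set $T_0$ of at least $d^{1-\epsilon/2}$ remaining indices. Given $T_l$, choose if possible $T_{l+1}\subset T_l$ with $|T_{l+1}|\ge d^{-\eta}|T_l|$ on which the $z_i$ are $\sqrt2(l+1)\epsilon$-separated.

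For $l\le2/\epsilon$ we have $|T_l|\ge d^{1-\epsilon}$. Thus (G2) and (3.1) give
$$l\epsilon\,(\sqrt{1-\epsilon}\,L-C_0)\le(1+\zeta)L,$$
which forces $l\epsilon\le1+\epsilon$. The sequence therefore stops at such an $l$. We take $T:=T_l$ as the next group and put $\sigma_T:=l\epsilon\le1+\epsilon$. By construction:

- **(a)** $\|z_i-z_j\|_2\ge\sqrt2\,\sigma_T$ for distinct $i,j\in T$.
- **(b)** Every subset of $T$ of size at least $d^{-\eta}|T|$ contains distinct $i,j$ with $\|a_i-a_j\|_2\le\sqrt2(\sigma_T+2\epsilon)\le2$.

There are at most $d^\epsilon$ groups. At most $2\beta d$ indices, including those in $\mathcal C$, belong to no group.

*Step 3: A graph on each group.* We construct $D$ edge-disjoint matchings on $T$, each with $\lceil(1-\beta)|T|/2\rceil$ edges. The total number $N$ of edges satisfies $|T|\le N\le D|T|/2$. Writing $b_n=a_i-a_j$ for the $n$-th edge $\{i,j\}$, we will ensure that
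$$\|b_n\|_2\le\sqrt2(\sigma_T+2\epsilon),\qquad\sum_{n\le N}b_nb_n^T\preceq3\theta N I.\tag{3.2}$$
The selection rule follows the approachability argument of Blackwell (1956). Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{a_i:i\in T\}$. Let $M_n$ be the positive part of the symmetric matrix $\sum_{k\le n}(b_kb_k^T-\theta\Pi)$.

An unfinished matching leaves more than $\beta|T|$ vertices uncovered. Among them are at least $\beta|T|/(D+1)\ge d^{-\eta/2}|T|$ vertices with no edge between them so far. Their vectors $a_i$ lie in a ball of radius $K$. By (G3) with $M=M_n$, this ball splits into at most $d^{\eta/2}$ parts. Applying (b) to the part containing the most of these vertices gives a new edge that satisfies the first bound in (3.2) and
$$b_{n+1}^TM_nb_{n+1}\le\theta\operatorname{tr}M_n=\theta\operatorname{tr}(M_n\Pi).$$
The Frobenius norm of the positive part of a matrix is its distance to the negative semidefinite cone. Therefore
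$$\|M_{n+1}\|_F^2\le\|M_n+b_{n+1}b_{n+1}^T-\theta\Pi\|_F^2\le\|M_n\|_F^2+16+\theta^2|T|.$$
Since $16\le\theta^2|T|$, we obtain $\|M_N\|_F\le2\theta N$. This proves (3.2).

*Step 4: The region.* We first define an enclosing set with small coordinate projections. For $i\notin\mathcal C$ let $y_i:=x_i-x_{\nu(i)}$ and $Y_i:=X_i-X_{\nu(i)}$. Split $[d]\setminus\mathcal C$ into at most $2d/r$ blocks $J$ of size at most $r$. Let $B_0$ be defined by
$$|x_i|\le d\quad(i\in\mathcal C),\qquad y_J^T\operatorname{Cov}(Y_J)^{-1}y_J\le4L^2\quad\text{for all blocks }J.$$
Then $B_0\in\mathcal A^{sp}(s)$, and (G1) gives $P(X\notin B_0)=o(1)$. Put
$$t:=(1+4\sqrt\epsilon)\sqrt s\,L,\qquad\rho:=2t/s,$$
so that $\rho\ge1$ and $\rho^2\ge L^2/r$.

On $B_0$ we have $y^T\Lambda^{-1}y\le8\rho^2d$, where $\Lambda$ is block diagonal with blocks $\operatorname{Cov}(Y_J)$. The diagonal entries of $\Lambda$ are at most $K^2$. Let $R\supset\mathcal C$ and $k:=|R\setminus\mathcal C|$. The map $x_R\mapsto(x_{\mathcal C},y_{R\setminus\mathcal C})$ preserves volume, so Hadamard's inequality yields
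$$V(\{x_R:x\in B_0\})\le(2d)^{|\mathcal C|}\,\omega_k(8K^2\rho^2d)^{k/2}\le(2d)^{|\mathcal C|}\big(12K\rho\sqrt{d/k}\big)^k.$$
The last factor is read as $1$ if $k=0$. Hence $V(B_0)\le d^d$ and, for $\beta$ small,
$$V(\{x_R:x\in B_0\})\le e^{\epsilon d}\rho^{|R|}\qquad\text{if }R\supset\mathcal C,\ |R|\le13\beta d.\tag{3.3}$$

Now make $\lceil d^{1+2\epsilon}\rceil$ independent draws for each group $T$. A draw consists of $r$ independent uniform oriented edges $(i_k,j_k)$, an independent uniform index $i_0\in T$, and a number $\xi$. For odd $s$, $\xi$ is an independent uniform sign. For even $s$, $\xi=0$. Define $u$ by $u^Tx=\sum_{k\le r}(x_{i_k}-x_{j_k})$. Call the draw *admissible* if
$$\|u\|_\Sigma\le\tau_T:=\sqrt{2r}\,(\sigma_T+3\epsilon).$$
Note that $\tau_T\le(1+4\epsilon)\sqrt s$. Our region is
$$A:=\{x\in B_0:\ u^Tx+\xi x_{i_0}\le t\text{ for all admissible draws}\}\in\mathcal A^{sp}(s).$$
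There are at most $2d^{1+3\epsilon}$ draws in total.

*Step 5: Coverage.* For even $s$, we use $t/\tau_T\ge(1+3\sqrt\epsilon)L$. Each admissible constraint fails with probability at most $d^{-1-9\epsilon}$, so $P(X\notin A)=o(1)$.

For odd $s=2r+1$, define $F(x):=\mathbb E\|x+\sqrt{2r}Z\|_\infty$. By (3.1),
$$\mathbb E[F(X)\mid W]=\mathbb E\big[\|W+\sqrt sZ\|_\infty\mid W\big]\le\mathbb E\big[\|X\|_\infty\mid W\big]+(\sqrt s-1)(1+\zeta)L.$$
Given $W$, both $F(X)$ and $\|X\|_\infty$ have variance at most $\zeta^2L^2$. By (G4), $P(\|X\|_\infty\le(1+\epsilon)L)\ge1-\alpha+\gamma$ for some $\gamma=\gamma(\alpha,\epsilon)>0$. Chebyshev's inequality therefore shows that
$$\mathcal G:=\{F(X)\le(1+2\epsilon)\sqrt sL\}\quad\text{satisfies}\quad P(\mathcal G)\ge1-\alpha+\gamma-o(1).$$

Consider one draw, and let $k$ be the rank of $\xi X_{i_0}$ among $(\xi X_i)_{i\in T}$ in decreasing order. Restrict the maximum in the definition of $F$ to the top $k$ indices. Then (a) and (G2) give
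$$F(X)\ge\xi X_{i_0}+\sqrt{2r}\,\sigma_T(\sqrt{2\log k}-C_0)\ge\xi X_{i_0}+\tau_T\sqrt{2\log k}-4\epsilon\sqrt sL.$$
On $\mathcal G$, failure of the constraint thus implies
$$u^TX>\tau_T\sqrt{2\log k}+(4\sqrt\epsilon-6\epsilon)\sqrt sL\ge\tau_T\big(\sqrt{2\log k}+3\sqrt\epsilon L\big).$$
The rank $k$ is uniform and independent of $(X,u)$. So the probability that $\mathcal G$ occurs, the draw is admissible and its constraint fails is at most
$$\frac1{|T|}\sum_{k\le|T|}\frac{d^{-9\epsilon}}k\le d^{-1-7\epsilon}.$$
Consequently $P(\mathcal G\cap\{X\notin A\})$, averaged over the draws, is $o(1)$.

*Step 6: Rough points.* Given $x$, call an edge $\{i,j\}$ *long* if $|x_i-x_j|>\rho$. Call $x$ *rough* if some group $T$ has both at least $\beta|T|$ long edges and at least $\beta|T|$ indices with $|x_i|>\rho/2$.

Fix such $x$ and $T$, and orient the long edges so that $x_i-x_j>\rho$. With probability at least $(\beta/D)^r\beta/2$, a draw uses only these oriented edges and, if $s$ is odd, has $\xi x_{i_0}>\rho/2$. On this event $u^Tx+\xi x_{i_0}>s\rho/2=t$.

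Let $\bar b$ be the average of $a_i-a_j$ over these oriented edges. By (3.2) and the Cauchy–Schwarz inequality,
$$\|\bar b\|_2^2\le\frac{3\theta N}{\beta|T|}\le\frac{2\theta D}\beta.$$
For $\kappa$ small, the conditional mean of $\|u\|_\Sigma^2$ on the above event is therefore at most
$$2r(\sigma_T+2\epsilon)^2+2r^2\theta D/\beta\le2r\big((\sigma_T+2\epsilon)^2+\epsilon^2\big).$$
By Markov's inequality, the draw is admissible with conditional probability at least $4\epsilon^2/(\sigma_T+3\epsilon)^2\ge\epsilon^2$.

A single draw thus excludes $x$ with probability at least $\epsilon^2(\beta/D)^r\beta/2$, which is at least $d^{-\epsilon}$ for $\kappa$ small. By Fubini's theorem, the rough points of $A$ have expected volume at most $d^d\exp(-d^{1+\epsilon})=o(1)$. Combining this with Step 5, we can fix the draws so that $P(X\in A)\ge1-\alpha$ and the rough points of $A$ have volume at most $1$.

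*Step 7: The remaining points.* We confine each of these points to a small box determined by a few of its coordinates. This is in the spirit of the graph container method (see Park, 2025). Volumes of sets of Lipschitz functions on graphs are studied by Korsky et al. (2024).

Let $x\in B_0$ be not rough. We build a set $R$, starting with the indices that belong to no group. If a group $T$ has fewer than $\beta|T|$ indices with $|x_i|>\rho/2$, we add those to $R$. Its other coordinates lie in $[-\rho/2,\rho/2]$.

Otherwise $T$ has fewer than $\beta|T|$ long edges. Delete their endpoints to obtain $T'$. Let $S$ contain each vertex of $T'$ independently with probability $\beta$. For $i\in T'$, let $[l_i,h_i]$ be the convex hull, possibly empty, of the values $x_j$ at the neighbors $j\in S$ of $i$. An edge $\{i,j\}$ in $T'$ with $i<j$ is *missed* if $x_j\notin[l_i,h_i]$.

Order the neighbors of $i$ in $T'$ by their values. A neighbor of rank $k$ from above and $k'$ from below falls outside $[l_i,h_i]$ with probability at most $(1-\beta)^k+(1-\beta)^{k'}$. So the expected number of missed edges is at most $2|T|/\beta$.

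Choose one of the $D$ matchings uniformly, and *keep* those of its edges that lie in $T'\setminus S$ and are not missed. The expected number of vertices of $T$ on no kept edge is at most
$$\Big(\beta+4\beta+2\beta+\frac4{\beta D}\Big)|T|\le11\beta|T|.$$
The four terms account for unmatched vertices, edges meeting $T\setminus T'$, edges meeting $S$, and missed edges. Fix a choice satisfying this bound, and add these vertices, which include $S$, to $R$.

On a kept edge $\{i,j\}$ with $i<j$,
$$x_j\in[l_i,h_i],\qquad x_i\in[h_i-\rho,\,l_i+\rho].$$
This rectangle is determined by $x_S$, and its area is $(h_i-l_i)(2\rho-(h_i-l_i))\le\rho^2$.

Altogether $|R|\le13\beta d$. Record $R$, the union of the sets $S$, and the case and matching used in each group. For $\beta$ small, the number of possible records is at most
$$\Big(\sum_{k\le13\beta d}\binom dk\Big)^2(D+1)^{d^\epsilon}\le e^{\epsilon d}.$$
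Given the record and $x_R$, the other coordinates lie in a box of volume at most $\rho^{d-|R|}$. By (3.3),
$$V(A)\le1+e^{2\epsilon d}\rho^d\le\Big(\frac{e^{3\epsilon}(1+4\sqrt\epsilon)}{\sqrt s}\Big)^d(2L)^d.$$
Taking the infimum over the initial hyperrectangle completes the proof. ∎

We next identify the minimal volume for an individual covariance matrix under the assumption of Klaassen (2021), namely
$$\underline\lambda I\preceq\Sigma\preceq\bar\lambda I\qquad\text{with fixed }0<\underline\lambda\le\bar\lambda<\infty.\tag{3.4}$$
Define
$$|x|_J:=(x_J^T\Sigma_J^{-1}x_J)^{1/2}=\max\{u^Tx:\operatorname{supp}u\subset J,\ \|u\|_\Sigma\le1\}$$
and $H_s:=\{x:|x|_J\le1\text{ for all }|J|\le s\}$. Under (3.4),
$$\sqrt{\underline\lambda/s}\,[-1,1]^d\subset H_s\subset\sqrt{\bar\lambda}\,[-1,1]^d.\tag{3.5}$$

**Theorem 2.** *The following hold uniformly over all $\Sigma$ satisfying (3.4).*

*(i) If $s\le\log d$, then $v_s(\Sigma)\ge(1-o(1))\sqrt{2\log d}\;V(H_s)^{1/d}$.*

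*(ii) If $s\log(2s)=o(\log d)$, then $v_s(\Sigma)=(1+o(1))\sqrt{2\log d}\;V(H_s)^{1/d}$.*

*Proof.* Fix $\epsilon\in(0,1/2)$. Constants $c,C,k$ may depend on $\epsilon,\alpha,\underline\lambda,\bar\lambda$. Both parts use two claims.

*Claim A. Every $R\subset[d]$ has a superset $R'$ with $|R'|\le(2s)^k|R|$ and the following property. If $u$ has at most $s$ nonzero entries outside $R$, then some $s$-sparse $u'$ vanishes on $R$, agrees with $u$ outside $R'$, and satisfies $\|u'\|_\Sigma\le(1+\epsilon)\|u\|_\Sigma$.*

To prove this, let $\delta:=\epsilon\underline\lambda/(1+\bar\lambda)$, $R_0:=R$ and
$$R_{l+1}:=R_l\cup\Big\{j:\sum_{i\in R_l}\Sigma_{ij}^2>\delta^2/s\Big\}.$$
Since $\sum_j\Sigma_{ij}^2\le\bar\lambda^2$, we have $|R_{l+1}|\le(1+s\bar\lambda^2/\delta^2)|R_l|$. Take $R':=R_{\lceil\delta^{-2}\rceil}$. For some $l<\lceil\delta^{-2}\rceil$, the part of $u$ on $R_{l+1}\setminus R_l$ has Euclidean norm at most $\delta\|u\|_2$. Let $u'$ be the part of $u$ outside $R_{l+1}$.

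The submatrix of $\Sigma$ indexed by $R_l\times\operatorname{supp}u'$ has Frobenius norm at most $\delta$. Hence
$$|(u-u')^T\Sigma u'|\le\delta(1+\bar\lambda)\|u\|_2^2\le\epsilon\|u\|_\Sigma^2.$$
This gives $\|u'\|_\Sigma^2\le(1+2\epsilon)\|u\|_\Sigma^2$ and proves the claim.

*Claim B. Let $H\subset[-a,a]^d$ and $H'\supset[-b,b]^d$ be symmetric, closed and convex. If $H'$ contains the section $\{x\in H:x_{R'}=0\}$, then $V(H')\ge(1-\epsilon)^d(\epsilon b/a)^{|R'|}V(H)$.*

Let $V_0$ be the volume of this section. By the Brunn–Minkowski inequality no parallel section is larger, so $V(H)\le(2a)^{|R'|}V_0$. By convexity, $H'$ contains the product of $(1-\epsilon)$ times the section with $[-\epsilon b,\epsilon b]^{R'}$. The claim follows.

*Part (i).* Let $A\in\mathcal A^{sp}(s)$ have coverage at least $1-\alpha$. Up to a null set, $A\cap(-A)$ equals
$$H'=\{x:|u^Tx|\le1\text{ for all }u\in U\}$$
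for a family $U$ of $s$-sparse vectors, and $P(X\in H')\ge1-2\alpha>0$. This forces $\|u\|_2\le C$ on $U$, so $H'\supset(c/\sqrt s)[-1,1]^d$.

We use successive conditional variances, as in Hartigan (2014). Start with $R=\emptyset$. As long as some $u\in U$ has
$$\operatorname{Var}(u^TX\mid X_R)>((1-\epsilon)L)^{-2},$$
add its support to $R$. Given the previously selected coordinates, the constraint of this $u$ fails with probability at least $P(\chi_1>(1-\epsilon)L)\ge d^{-1+\epsilon}$. After $n$ steps we thus have $1-2\alpha\le(1-d^{-1+\epsilon})^n$. The process therefore ends with $|R|\le Csd^{1-\epsilon}$.

At that point, every $u\in U$ can be changed on $R$ so that its $\Sigma$-norm is at most $((1-\epsilon)L)^{-1}$. Claim A, applied to the changed vectors, shows that $H'$ contains the section $x_{R'}=0$ of $\frac{1-\epsilon}{1+\epsilon}LH_s$. Since $|R'|\le d^{1-\epsilon+o(1)}$, Claim B and (3.5) give
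$$V(A)^{1/d}\ge(1-o(1))\frac{(1-\epsilon)^2}{1+\epsilon}\,L\,V(H_s)^{1/d}.$$
As $\epsilon$ is arbitrary, (i) follows.

*Part (ii).* Join distinct $i,j\in[d]$ by an edge if $|\Sigma_{ij}|>\epsilon\underline\lambda/s$. All degrees are at most $\Delta:=(s\bar\lambda/(\epsilon\underline\lambda))^2$. Traversing a spanning tree shows that there are at most $d\Delta^{2j}$ connected sets of size $j$.

Suppose that $J$, with $|J|\le s$, is a disjoint union of mutually nonadjacent sets $J_l$. The part of $\Sigma_J$ outside the corresponding diagonal blocks has operator norm at most $\epsilon\underline\lambda$. Hence
$$\frac1{1+\epsilon}\sum_l|x|_{J_l}^2\le|x|_J^2\le\frac1{1-\epsilon}\sum_l|x|_{J_l}^2.\tag{3.6}$$

We draw a random set as follows. Choose uniformly a sequence of positive sizes with sum at most $s$, among those for which connected sets of these sizes exist. There are fewer than $2^s$ such sequences. Then take the union of independent uniform connected sets of these sizes.

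Let $t:=(1+3\epsilon)L$. Define $A$ by requiring $|x|_J\le t$ for all singletons and for $\lceil d^{1+2\epsilon}\rceil$ independent draws $J$. Since $\sqrt s\le\epsilon L$, (G1) gives $P(X\notin A)=o(1)$ for every outcome of the draws.

Put $m:=\lceil(2s)^{-k'}d\rceil$ for a large constant $k'$, and $t':=t\sqrt{(1+\epsilon)/(1-\epsilon)}$. Define
$$H^R:=\big\{x:\|x\|_\infty\le\sqrt{\bar\lambda},\ |x|_J\le1\text{ for all }J\subset[d]\setminus R,\ |J|\le s\big\}.$$
Let $\mathcal U$ be the union of the sets $t'H^R$ over $|R|\le s^3m(\Delta+1)$. We show that little of $A$ lies outside $\mathcal U$.

Fix $x\notin\mathcal U$ with $\|x\|_\infty\le t\sqrt{\bar\lambda}$. For $j=1,\dots,s$, successively select connected sets $J$ of size $j$. Each time, maximize $|x|_J$ among the sets that are disjoint from and nonadjacent to all sets selected before. Pass to the next size after $sm$ selections, or when no candidate is left. Let $R$ consist of the selected vertices and their neighbors, so that $|R|\le s^3m(\Delta+1)$.

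Since $x\notin t'H^R$, some $J$ disjoint from $R$ has $|J|\le s$ and $|x|_J>t'$. Each connected component $J_l$ of $J$ remained a candidate throughout. So $sm$ sets of its size were selected, each with value at least $|x|_{J_l}$. Assign $m$ of them to $J_l$, using disjoint collections for different components.

Replacing every component by one of its assigned sets gives, by (3.6), a set $J'$ with $|x|_{J'}>t$. One draw therefore excludes $x$ with probability at least
$$2^{-s}(m/d)^s\Delta^{-2s}\ge e^{-Cs\log(2s)}\ge d^{-\epsilon}.$$
By Fubini's theorem, the expected volume of $A\setminus\mathcal U$ is at most $(2t\sqrt{\bar\lambda})^d\exp(-d^{1+\epsilon})$. Some outcome thus has $V(A\setminus\mathcal U)\le1$.

Finally, Claim A shows that the section $x_{R'}=0$ of $H^R$ lies in $(1+\epsilon)H_s$. Claim B and (3.5) give
$$V(H^R)\le\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^d(C\sqrt s)^{|R'|}\,V(H_s),\qquad|R'|\le C(2s)^{k+5-k'}d,$$
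where $C$ does not depend on $k'$. For $k'$ large, both $(C\sqrt s)^{|R'|}$ and the number of sets $R$ are at most $e^{\epsilon d}$. Hence
$$V(A)\le1+\Big(e^{2\epsilon}\,\frac{1+\epsilon}{1-\epsilon}\,t'\Big)^dV(H_s).$$
By (3.5), $LV(H_s)^{1/d}\to\infty$, so the first term is negligible. Letting $\epsilon\to0$ and using (i) proves (ii). ∎

The two theorems determine the gain that can be guaranteed for all covariance matrices.

**Corollary 1.** *If $s=o(\log d)$, then*
$$\sup_{\Sigma\succ0}\frac{v_s(\Sigma)}{v_1(\Sigma)}=\frac{1+o(1)}{\sqrt s},$$
*and $\Sigma=I$ attains this asymptotically. For large $d$ and all $1\le s\le d$, the supremum is of order $\min(s,\log d)^{-1/2}$. In the same range, under (3.4),*
$$v_s(\Sigma)\asymp\sqrt{1+\frac{\log d}s},$$
*with constants depending only on $\alpha,\underline\lambda,\bar\lambda$.*

*Proof.* Under (3.4), a union bound gives $v_1(\Sigma)\le2\sqrt{\bar\lambda}L$ for large $d$. Theorem 2(i) and (3.5) give $v_s(\Sigma)\ge(1-o(1))\,2L\sqrt{\underline\lambda/s}$ for $s\le\log d$. The density of $X$ is at most $(2\pi\underline\lambda)^{-d/2}$, so $v_s(\Sigma)\ge(1-\alpha)\sqrt{2\pi\underline\lambda}$ for every $s$. These estimates yield all the lower bounds, with $\Sigma=I$ for the supremum. The upper bounds follow from Theorem 1, since $v_s$ is nonincreasing in $s$. ∎

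The regions constructed so far depend on $\Sigma$. For standardized coordinates, the factor $1/\sqrt s$ is also achieved by a simple shape that does not. Let $I_1,\dots,I_Q$ be independent uniform subsets of $[d]$ of size $s$, where $Q:=\lceil d\log d\rceil$. Define
$$\|x\|_*:=\max\Big(\|x\|_\infty,\ \max_{q\le Q}\|x_{I_q}\|_2\Big),\qquad A_*:=\{x:\|x\|_*\le c_\alpha^*\},$$
where $c_\alpha^*:=q_\alpha(\|X\|_*)$ is computed with the subsets held fixed. As for the cube, only one quantile has to be estimated.

**Theorem 3.** *Let $s$ be fixed, and assume (3.4) and $\Sigma_{ii}=1$ for all $i$. Then $(V(A_*)/V(A_\infty))^{1/d}\to1/\sqrt s$ in probability.*

*Proof.* We have $c_\alpha^*\ge c_\alpha^{(\infty)}$ and $\|x\|_*\le\sqrt s\|x\|_\infty$. So $A_*\supset A_\infty/\sqrt s$, which gives the lower bound.

Consider the graph in the proof of Theorem 2(ii). The expected number of sets $I_q$ containing an edge is $O(\log d)$. With probability tending to one there are at most $\log^2d$ of them, and by (G1) the maximum of $\|X_{I_q}\|_2$ over these is $o_P(L)$. All other sets satisfy $\Sigma_{I_q}\preceq(1+\epsilon)I$. A union bound then gives $c_\alpha^*\le(1+\epsilon)L$. Theorem 2(i) with $s=1$ gives $c_\alpha^{(\infty)}\ge(1-o(1))L$. Hence $c_\alpha^*/c_\alpha^{(\infty)}\to1$ in probability.

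It remains to bound the volume of the unit ball of $\|\cdot\|_*$. Fix $\delta>0$. A point of $[-1,1]^d$ with at least $\delta d$ coordinates exceeding $1/\sqrt s$ in modulus lies in this ball with probability at most $\exp(-(\delta/2)^sQ)$. Such points contribute expected volume $o((2/\sqrt s)^d)$. The other points have volume at most
$$\sum_{k\le\delta d}\binom dk\,s^{\delta d/2}\,(2/\sqrt s)^d.$$
Taking $d$-th roots and letting $\delta\to0$ finishes the proof. ∎

## 4. Examples

We compare our regions analytically with those of Klaassen (2021). Fix $s\ge2$, let $d$ be a multiple of $s$, and split $[d]$ into consecutive blocks $J_k$ of size $s$. For $p\ge2$, those regions are
$$A_p:=\{x:\max_k\|x_{J_k}\|_p\le c_\alpha^{(p)}\},\qquad c_\alpha^{(p)}:=q_\alpha\big(\max_k\|X_{J_k}\|_p\big).$$
We have $c_\alpha^{(p)}\ge c_\alpha^{(\infty)}$, and the unit $\ell_p$-ball contains the Euclidean one. So for every $\Sigma$,
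$$\Big(\frac{V(A_p)}{V(A_\infty)}\Big)^{1/d}\ge\frac{\omega_s^{1/s}}2\ge\sqrt{\frac\pi{2s}}.$$
The last inequality is checked directly for $s=2,3$. It extends to all $s\ge2$ because the ball of radius $\sqrt s$ contains a product of discs of radius $\sqrt2$ and at most one three-dimensional ball of radius $\sqrt3$. By Theorem 1, $V(A_p)$ exceeds the minimal volume by a factor of at least $(\sqrt{\pi/2}-o(1))^d$, whatever the covariance matrix.

The simulations in that paper use $\Sigma_{ij}=c^{|i-j|}$ with $c\in\{0,0.5,0.9\}$, which satisfies (3.4). Let $\lambda$ be the largest eigenvalue of $\Sigma_{J_1}$. Then $c_\alpha^{(2)}/L\to\sqrt\lambda$. The upper bound follows from (G1). For the lower bound, project every $m$-th block onto its leading eigenvector, apply (G2) and (G1), and let $m\to\infty$. Thus $(V(A_2)/V(A_\infty))^{1/d}\to\sqrt\lambda\,\omega_s^{1/s}/2$.

The table shows these limits next to those of Theorem 3. A value above one means that the region is exponentially larger than the cube.

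| $s$ | $A_2$, $c=0$ | $A_2$, $c=0.5$ | $A_2$, $c=0.9$ | $A_*$, each $c$ |
|---|---|---|---|---|
| 2 | 0.89 | 1.09 | 1.22 | 0.71 |
| 3 | 0.81 | 1.09 | 1.33 | 0.58 |
| 4 | 0.75 | 1.08 | 1.40 | 0.50 |

## 5. Conclusion

For $s=o(\log d)$, constraints on $s$ coordinates reduce the volume per coordinate of the best hyperrectangle asymptotically by at least the factor $\sqrt s$, for every nonsingular covariance matrix. Independent coordinates permit no larger reduction. For bounded spectra, the minimal volume per coordinate has order $\sqrt{1+(\log d)/s}$, and Theorem 2 gives its leading constant when $s\log(2s)=o(\log d)$.

These results are asymptotic, and the threshold $d_0$ produced by our proof is very large. The exact constant for $s$ of order $\log d$ remains open.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

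Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1–8.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45, 2309–2352.

Efron, B. (2006). Minimum volume confidence regions for a multivariate normal mean vector. *J. R. Stat. Soc. B* 68, 655–670.

Giessing, A. and Fan, J. (2020). Bootstrapping $\ell_p$-statistics in high dimensions. arXiv:2006.13099.

Hartigan, J. A. (2014). Bounding the maximum of dependent random variables. *Electron. J. Stat.* 8, 3126–3140.

Jeyaratnam, S. (1985). Minimum volume confidence regions. *Statist. Probab. Lett.* 3, 307–308.

Klaassen, S. (2021). A note on high-dimensional confidence regions. arXiv:2105.09028.

Klaassen, S., Kück, J., Spindler, M. and Chernozhukov, V. (2023). Uniform inference in high-dimensional Gaussian graphical models. *Biometrika* 110(1). arXiv:1808.10532.

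Korsky, S., Saffat, T. and Aiylam, D. (2024). Lipschitz functions on sparse graphs. arXiv:2401.07223.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets. *Ann. Probab.* 27, 1922–1938.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Park, J. (2025). Asymptotic enumeration via graph containers and entropy. arXiv:2512.02995.
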